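\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Loss}{Loss}

\title{The Approximation Error of Groupwise Predictor Envelope Models for Well-Conditioned Gaussian Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envelope theory assumes that a low-dimensional envelope exists, yet for almost every parameter the envelope is the whole space. We determine how well envelope models approximate a multi-group Gaussian regression when only the predictor eigenvalue ratios and the signal-to-noise ratios are bounded. The Kullback--Leibler discrepancy $\delta_q$ from the groupwise predictor envelope model of dimension $q$ satisfies $\min_q(\delta_q+tq)\asymp t\,d(t)$ for every such regression and every $t>0$, where $d(t)$ is an explicit effective dimension. The constants do not depend on the numbers of predictors, responses or groups. An analogous formula holds for the model with group-specific immaterial covariances if the predictor covariance matrices commute. For that model, with coefficients of fixed joint rank, the worst-case limiting excess prediction risk of the maximum likelihood estimator has order $1/q$ for one group and $1/\log q$ for two groups with commuting covariances. It does not decay with $q$ for three such groups, or for two general groups. The main tool rounds a low-rank contraction that almost commutes with a commuting family to a projection, losing only constant factors.
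\end{abstract}

\section{Introduction}

An envelope is the smallest reducing subspace of a covariance matrix that contains a parameter of interest \citep{CLC}. When this subspace is small, the variation outside it can be discarded, and estimation can become much more efficient. The predictor envelope of \citet{CHS} applies this idea to regression with random predictors.

Several models let groups of observations share one envelope \citep{PSZ,WZL}. The groupwise predictor envelope model of \citet{OOK} requires a subspace that contains the regression coefficients of all groups and reduces all predictor covariance matrices. It also requires a common covariance outside that subspace. Under these assumptions, they prove that the pooled estimator is asymptotically at least as efficient as separate envelope fits. They leave open how the assumptions can be assessed and how pooling behaves when they fail.

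Failure is the typical case, since for almost every parameter the only admissible subspace is the whole space. Results on selecting or averaging over the dimension \citep{ZM,EC} refer to the exact envelope, and models with partially shared subspaces \citep{YKJA} impose another exact structure. A fitted envelope is therefore usually an approximation. This paper asks how large an envelope must be to approximate a given regression to a given accuracy. We work with Gaussian regressions whose predictor eigenvalue ratios and signal-to-noise ratios are bounded.

There are three contributions. First, we characterize the Kullback--Leibler discrepancy from the model of \citet{OOK} for each such regression, up to constant factors in the error and the dimension. The formula is explicit and involves no optimization over subspaces. Second, we deduce that the requirement of a reducing subspace is mild. If the coefficients and the covariance differences have joint rank $k$, the limiting excess risk of their estimator is $O(k^2/q)$ for any number of predictors. Third, we study the model obtained by dropping the common immaterial covariance. An analogous formula holds when the covariance matrices commute. For coefficients of fixed joint rank, the worst-case limiting excess risk then has order $1/q$, $1/\log q$ and $1$ for one, two and at least three groups. Without commutativity, two groups already give order $1$.

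The closest earlier work is in operator theory. A self-adjoint operator becomes diagonal after an arbitrarily small Hilbert--Schmidt perturbation \citep{vN}. \citet{V} proved that this remains true for two commuting operators and can fail for three. \citet{DV} treated spectra of fractional dimension, and \citet{X} characterized the diagonalizable commuting tuples by the divergence of a potential of the spectral measure. Thus the qualitative transition between two and three is Voiculescu's. We also borrow his ideas of relaxing a projection to a contraction and of adjoining a diagonal copy of the operators. These theorems concern infinite-dimensional spaces and do not give the best error at a prescribed rank. We obtain matching bounds with control of the rank, for each finite-dimensional instance. The new step uses spectral sparsification \citep{BSS,SHS} to build a small copy and then places it inside the original space.

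Section~\ref{sec:prelim} defines the models and their discrepancies. Section~\ref{sec:method} introduces the effective dimension and states the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses limitations. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the determinant of a matrix, and $[A,K]=AK-KA$. For a subspace $\cE\subseteq\R^p$, the matrices $\Phi$ and $\Phi_0$ are orthonormal bases of $\cE$ and $\cE^\perp$, and $P=\Phi\Phi^\top$, $Q=I-P$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ in \eqref{eq:A} and may change between lines. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:review} recalls the model. Section~\ref{sec:KL} describes what its likelihood measures when the model is false.

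\subsection{Review of Groupwise Predictor Envelopes}\label{sec:review}

Group $\ell\in\{1,\dots,L\}$ provides $n_\ell=f_\ell n$ independent observations from
\[
Y=\mu_\ell+\beta_\ell(X-\mu_{X,\ell})+\varepsilon,\qquad
X\sim N_p(\mu_{X,\ell},\Sigma_\ell),\qquad \varepsilon\sim N_r(0,\Omega_\ell).
\]
Here $X$ and $\varepsilon$ are independent, $f_\ell>0$ and $\sum_\ell f_\ell=1$. Put
\[
b_\ell=\beta_\ell^\top\Omega_\ell^{-1/2},\qquad
\bar\Sigma=\sum_\ell f_\ell\Sigma_\ell,\qquad D_\ell=\Sigma_\ell-\bar\Sigma .
\]
Our standing assumption is that, after multiplying $X$ by a common scalar,
\begin{equation}\label{eq:A}
I\preceq\Sigma_\ell\preceq\kappa I,\qquad \|b_\ell\|^2\le\kappa\qquad(\ell=1,\dots,L)
\end{equation}
for a fixed $\kappa>1$. No envelope structure or eigenvalue gap is assumed.

\begin{definition}
The \emph{groupwise predictor envelope model} with subspace $\cE$ requires, for every $\ell$,
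\[
\textup{(a)}\ Qb_\ell=0,\qquad \textup{(b)}\ Q\Sigma_\ell P=0,\qquad \textup{(c)}\ QD_\ell Q=0 .
\]
The \emph{relaxed model} requires only \textup{(a)} and \textup{(b)}.
\end{definition}

The first model is that of \citet{OOK}. Conditions (a) and (b) define their common envelope, and (c) is their common immaterial covariance. For $L=1$, both models are that of \citet{CHS}. Quantities for the relaxed model carry a superscript $\circ$.

\subsection{Discrepancy Functions}\label{sec:KL}

Let $\cD(\cE)$ be the minimum of $2\sum_\ell f_\ell\mathrm{KL}(\mathbb P_\ell\,\|\,\mathbb P'_\ell)$, where $\mathbb P_\ell$ is the true law of $(X,Y)$ in group $\ell$ and $(\mathbb P'_\ell)$ ranges over the model with subspace $\cE$. Define $\cD^\circ(\cE)$ in the same way. Write
\[
\Sigma_{\ell\mid\cE}=\operatorname{var}(X\mid\Phi^\top X)=\Phi_0(\Phi_0^\top\Sigma_\ell^{-1}\Phi_0)^{-1}\Phi_0^\top .
\]
Appendix~\ref{app:disc} shows that
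\begin{equation}\label{eq:D}
\cD^\circ(\cE)=\sum_\ell f_\ell(F_\ell+G_\ell),\qquad \cD(\cE)=\cD^\circ(\cE)+H,
\end{equation}
where the three nonnegative terms are
\begin{align*}
F_\ell&=\log|\Phi^\top\Sigma_\ell\Phi|+\log|\Phi_0^\top\Sigma_\ell\Phi_0|-\log|\Sigma_\ell|,\\
G_\ell&=\log|I_r+b_\ell^\top\Sigma_{\ell\mid\cE}\,b_\ell|,\\
H&=\log|\Phi_0^\top\bar\Sigma\Phi_0|-\sum_\ell f_\ell\log|\Phi_0^\top\Sigma_\ell\Phi_0|.
\end{align*}
Up to a term free of $\cE$, the function $\cD$ equals
\begin{equation}\label{eq:objective}
\sum_\ell f_\ell\log|\Phi^\top\operatorname{var}_\ell(X\mid Y)\Phi|+\log|\Phi^\top\bar\Sigma^{-1}\Phi|,
\end{equation}
which is the population version of the objective function of \citet{OOK}. The \emph{approximation errors} are
\[
\delta_q=\min_{\dim\cE=q}\cD(\cE),\qquad \delta^\circ_q=\min_{\dim\cE=q}\cD^\circ(\cE).
\]

The maximum likelihood estimator $\widehat\beta$ takes a global minimizer $\widehat\Phi$ of the sample version of $\cD$ and regresses $Y$ on $\widehat\Phi^\top X$ within each group. The estimator $\widehat\beta^\circ$ uses $\cD^\circ$ instead. We measure the excess prediction risk of coefficients $\widetilde\beta_\ell$ by
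\[
\Loss(\widetilde\beta)=\sum_\ell f_\ell\tr\{\Omega_\ell^{-1}(\widetilde\beta_\ell-\beta_\ell)\Sigma_\ell(\widetilde\beta_\ell-\beta_\ell)^\top\}.
\]
The population regression on $\Phi^\top X$ has loss $R(\cE)=\sum_\ell f_\ell\tr(b_\ell^\top\Sigma_{\ell\mid\cE}\,b_\ell)$.

\section{Proposed Method}\label{sec:method}

Section~\ref{sec:dim} defines the effective dimension. Section~\ref{sec:round} constructs approximate envelopes, and Section~\ref{sec:theory} gives the main theorems.

\subsection{Formulation of the effective dimension}\label{sec:dim}

We attach to each model a list of symmetric matrices $A_1,\dots,A_s$ and a signal matrix $B$ with $p$ rows. For the groupwise predictor envelope model, take
\begin{equation}\label{eq:AB}
s=1,\quad A_1=\bar\Sigma,\quad
B=\bigl(\sqrt{f_1}\,b_1,\dots,\sqrt{f_L}\,b_L,\ \sqrt{f_1}\,D_1,\dots,\sqrt{f_L}\,D_L\bigr).
\end{equation}
For the relaxed model, take
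\begin{equation}\label{eq:ABo}
s=L,\quad A_\ell=\sqrt{f_\ell}\,\Sigma_\ell,\quad B=\bigl(\sqrt{f_1}\,b_1,\dots,\sqrt{f_L}\,b_L\bigr).
\end{equation}
In either case, let $\Gamma(K)=\sum_a\|[A_a,K]\|_F^2$ for $K\in\R^{p\times p}$.

\begin{lemma}\label{lem:quad}
Under \eqref{eq:A}, every subspace satisfies $\cD(\cE)\asymp\Gamma(P)+\|QB\|_F^2$ with the choice \eqref{eq:AB}, and $\cD^\circ(\cE)\asymp\Gamma(P)+\|QB\|_F^2$ with the choice \eqref{eq:ABo}. Moreover,
\begin{equation}\label{eq:R}
\sum_\ell f_\ell\|Qb_\ell\|_F^2\le R(\cE)\le(1+\kappa^2)\cD^\circ(\cE)\le(1+\kappa^2)\cD(\cE).
\end{equation}
\end{lemma}

Now suppose that the $A_a$ commute. This is automatic in \eqref{eq:AB}. In \eqref{eq:ABo}, it means that the groups have common principal components \citep{F}. Let $u_1,\dots,u_p$ be a joint orthonormal eigenbasis. Let $x_i\in\R^s$ be the vector of eigenvalues belonging to $u_i$, and put $z_i=B^\top u_i$.

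\begin{definition}
The \emph{effective envelope dimension} at resolution $t>0$ is
\begin{equation}\label{eq:d}
d(t)=\sum_{i=1}^p z_i^\top\left(tI+\sum_{j=1}^p\frac{z_jz_j^\top}{1+\|x_i-x_j\|^2/t}\right)^{-1}z_i .
\end{equation}
When the two choices must be distinguished, we write $d$ for \eqref{eq:AB} and $d^\circ$ for \eqref{eq:ABo}.
\end{definition}

The $i$th term is a ridge leverage score of $z_i$, with more weight on rows whose eigenvalues are near $x_i$.

\begin{lemma}\label{lem:ridge}
For commuting symmetric $A_a$, any $B$ and any $t>0$,
\begin{equation}\label{eq:ridge}
t\,d(t)=\min_{K\in\R^{p\times p}}\bigl\{\Gamma(K)+\|(I-K)B\|_F^2+t\|K\|_F^2\bigr\}.
\end{equation}
The function $d$ is continuous and nonincreasing, and it tends to zero as $t\to\infty$. As $t\downarrow0$, it tends to the dimension of the smallest common reducing subspace of the $A_a$ that contains the columns of $B$.
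\end{lemma}

Thus $d(0+)$ is the smallest dimension at which the model holds exactly.

\subsection{Construction of an approximate envelope}\label{sec:round}

A projection of rank $q$ is feasible in \eqref{eq:ridge} and has $\|P\|_F^2=q$, which gives a lower bound on the approximation error. The difficulty is the converse. The minimizer in \eqref{eq:ridge} need not have a spectral gap, so its leading singular subspace can be far from reducing. The following result avoids the need for a gap.

\begin{proposition}[Rounding]\label{prop:round}
There is an absolute integer $C_1$ with the following property. Let $A_1,\dots,A_s$ be commuting symmetric $p\times p$ matrices. Let $K$ be symmetric of rank $m$, with $0\preceq K\preceq I$. For every integer $q$ with $C_1m\le q\le p$, there is a subspace $\cE$ of dimension $q$ such that
\[
\Gamma(P)\le544\,\Gamma(K),\qquad \|Qv\|^2\le34\,\|(I-K)v\|^2\quad\text{for all }v\in\R^p .
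\]
\end{proposition}

The subspace is explicit. In the joint eigenbasis, sparsification supplies a set $S$ of $q$ coordinates and a nonnegative diagonal matrix $T$ supported on $S$. With $T_4$ denoting $T$ with its entries truncated at $4$, we take
\begin{equation}\label{eq:E}
\cE=\{v+T_4y:\ v\in\R^p,\ y\in\R^S,\ (I-K)v=KTy\}.
\end{equation}

\subsection{Theoretical properties}\label{sec:theory}

We first determine the approximation error of an individual regression. We then give consequences for estimation and the worst-case rates.

\begin{theorem}[Approximation error]\label{thm:main}
Suppose that \eqref{eq:A} holds, and let $C_0=4C_1$. For every $t>0$,
\begin{align}
\delta_q&\ge c\,t\{d(t)-q\}&&\text{for }0\le q\le p,\label{eq:lower}\\
\delta_q&\le C\,t\,d(t)&&\text{for }\lfloor C_0d(t)\rfloor\le q\le p,\label{eq:upper}
\end{align}
and
\begin{equation}\label{eq:main}
\min_{0\le q\le p}(\delta_q+tq)\asymp t\,d(t).
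\end{equation}
If $\Sigma_1,\dots,\Sigma_L$ commute, the same statements hold for $\delta_q^\circ$ and $d^\circ$. The constants do not depend on $p$, $r$, $L$, $t$ or the weights $f_\ell$.
\end{theorem}

The statements about $\delta_q$ need no commutativity. For a given $q$ with $0<2q<d(0+)$, choose $t$ such that $d(t)=2q$. Then $c\,\delta_{\min(2C_0q,\,p)}\le tq\le C\delta_q$. Hence one eigendecomposition and the formula \eqref{eq:d} determine the error curve, up to constant factors on both axes.

The theorem is deterministic, so it also applies to sample moments that satisfy \eqref{eq:A}. In that case, $n\delta_q$ is the likelihood ratio statistic for the model against the unrestricted regression.

\begin{corollary}[Limiting risk]\label{cor:risk}
Suppose that \eqref{eq:A} holds. Let $n\to\infty$ with the parameters, the weights and $q$ fixed. Almost surely, every limit point of $\Loss(\widehat\beta)$ equals $R(\cE)$ for some $q$-dimensional minimizer $\cE$ of $\cD$, and
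\[
\limsup_{n\to\infty}\Loss(\widehat\beta)\le(1+\kappa^2)\,\delta_q .
\]
The same holds for $\widehat\beta^\circ$, $\cD^\circ$ and $\delta_q^\circ$.
\end{corollary}

\begin{corollary}[Covariance differences of low rank]\label{cor:rank}
Suppose that \eqref{eq:A} holds, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$ in \eqref{eq:AB}. For $1\le q\le p$,
\[
c\sum_{j>q}\sigma_j^2\le\delta_q\le C\min_{k\ge0}\Bigl(\frac{k^2}{q}+\sum_{j>k}\sigma_j^2\Bigr).
\]
\end{corollary}

In particular, suppose that the coefficients and the covariance differences have joint rank $k$. The estimator of \citet{OOK} then has limiting loss at most $Ck^2/q$, even if the exact envelope is $\R^p$. By Pinsker's inequality, a level $\alpha$ test of their model has power at most $\alpha+\sqrt{n\delta_q}/2$. It therefore has essentially no power against such a regression when $q$ is much larger than $nk^2$.

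When the covariance differences have many large singular values, the lower bound shows that the model fits poorly. It is then natural to drop condition (c). The next theorem shows what can be guaranteed after doing so. Define
\[
\varphi_1(w)=\frac1w,\qquad \varphi_2(w)=\frac1{\log w},\qquad \varphi_L(w)=1\quad(L\ge3).
\]

\begin{theorem}[Worst-case rates for the relaxed model]\label{thm:rates}
Let $k\ge1$ and $2k\le q\le p$. Limits are taken as in Corollary~\ref{cor:risk} and hold almost surely.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:A} holds, the $\Sigma_\ell$ commute, and $\rank(b_1,\dots,b_L)\le k$. Then both $\delta_q^\circ$ and $\limsup\Loss(\widehat\beta^\circ)$ are at most $Ck\,\varphi_L(q/k)$.
\item[(ii)] For every $L$ and every $p\ge Cq$, there is a regression as in \textup{(i)}, with equal weights and $r=k$, for which both $\delta_q^\circ$ and $\liminf\Loss(\widehat\beta^\circ)$ are at least $ck\,\varphi_L(q/k)$.
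\item[(iii)] If commutativity is not required, \textup{(ii)} holds for $L=2$ with the lower bound $ck$.
\end{enumerate}
In \textup{(ii)} with $L\ge3$, and in \textup{(iii)}, one regression works for all $2k\le q\le p/C$.
\end{theorem}

Separate envelope fits fall under the case $L=1$, so under \eqref{eq:A} their limiting loss is always $O(r^2/q)$. In the last two situations of Theorem~\ref{thm:rates}, the pooled fit loses a fixed fraction of the signal until $q$ is proportional to $p$. This happens although all groups in our examples have the same regression coefficients. Repeating the example for $L=1$ in every group also shows that the order $k^2/q$ in Corollary~\ref{cor:rank} is sharp for every $L$.

\section{Examples}\label{sec:examples}

The examples below are analytic. They concern the common immaterial covariance, the shape of the spectrum, and the usual dimension test.

\subsection{Unequal Immaterial Covariances}

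Let $L=2$, $f_1=f_2=1/2$ and $r=1$. For a unit vector $e$, put
\[
\Sigma_1=I,\qquad\Sigma_2=\kappa I-(\kappa-1)ee^\top,\qquad \beta_\ell=\sqrt\theta\,e^\top,\qquad\Omega_\ell=1 .
\]
The relaxed model holds with $q=1$, and only condition (c) fails. We claim that if $1+\theta<(1+\kappa)/(2\sqrt\kappa)$, then $\widehat\beta_\ell\to0$ almost surely for every $1\le q<p$.

Let $h=\|Pe\|^2$. For $\theta=0$, the objective \eqref{eq:objective} equals $(q-1)\psi(1)+\psi(1-h)$, where
\[
\psi(g)=\tfrac12\log\{1+(\kappa-1)g\}+\log\Bigl(1-\frac{\kappa-1}{\kappa+1}g\Bigr).
\]
This function is concave, with $\psi(0)=0$ and $\psi(1)=\log\{2\sqrt\kappa/(1+\kappa)\}$. For $\theta>0$, the objective decreases by at most $-\log\{1-h\theta/(1+\theta)\}\le h\log(1+\theta)$. It is therefore at least
\[
q\psi(1)+h\{-\psi(1)-\log(1+\theta)\},
\]
with equality at $h=0$. Every minimizer is orthogonal to $e$, and the regression on such a subspace is zero. The claim follows as in the proof of Corollary~\ref{cor:risk}.

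\subsection{Joint Spectra of Fractional Dimension}

Let the $\Sigma_\ell$ commute, let $r=1$, and let $b_1=\dots=b_L$. With $m_i=\|z_i\|^2$, formula \eqref{eq:d} becomes
\[
t\,d^\circ(t)=\sum_i\frac{m_i}{1+v_i},\qquad v_i=\sum_j\frac{m_j}{t+\|x_i-x_j\|^2}.
\]
Place mass $m_i$ at $x_i$. Suppose that the total mass has order one, and that the ball of radius $h$ about each point of positive mass has mass of order $h^\gamma$ for $h_0\le h\le1$, where $0<\gamma<2$. Summing over dyadic annuli gives $v_i\asymp t^{\gamma/2-1}$ and $d^\circ(t)\asymp t^{-\gamma/2}$ for $h_0^2\le t\le1$. Under \eqref{eq:A}, Theorem~\ref{thm:main} yields
\[
\delta_q^\circ\asymp q^{1-2/\gamma}\qquad(C\le q\le ch_0^{-\gamma}).
\]
Here the constants also depend on $\gamma$ and on the mass bounds. The rate is set by the dimension of the joint spectrum that carries the signal, and the number of groups only limits that dimension.

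\subsection{The Dimension Test for One Group}

For $L=1$, the classical binning argument of \citet{vN} gives an explicit worst-case bound. Let $\kappa$ be the condition number of $\Sigma_1$, and let $J=\lfloor q/r\rfloor\ge1$. Split the logarithmic spectrum into $J$ intervals of length $h=(\log\kappa)/J$. Let $\cE$ be spanned by the projections of the columns of $b_1$ on the corresponding spectral subspaces.

Then $\dim\cE\le q$ and $G_1=0$. Each interval contributes at most $r$ canonical correlations between $\Phi^\top X$ and $\Phi_0^\top X$. By Wielandt's inequality, each is at most $\tanh(h/2)$, and so adds at most $2\log\cosh(h/2)\le h^2/4$ to $F_1$. The one-group models are nested in $q$, and therefore
\[
\delta_q\le\frac{r(\log\kappa)^2}{4\lfloor q/r\rfloor}.
\]

Apply this bound to nonsingular sample moments with predictor condition number $\widehat\kappa$. The usual test compares $n\delta_q$ with a quantile of $\chi^2_{r(p-q)}$. For $q\le p/2$ and level at most $1/2$, this quantile exceeds $rp/6$. Hence the test accepts every $r\le q\le p/2$ with $\lfloor q/r\rfloor\ge3n(\log\widehat\kappa)^2/(2p)$, whatever the responses are. Acceptance of such a dimension is no evidence that an exact envelope exists.

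\section{Conclusion}\label{sec:conclusion}

For Gaussian regressions satisfying \eqref{eq:A}, the effective dimension determines the approximation error of the groupwise predictor envelope model, up to constant factors in error and dimension. It thereby bounds the limiting risk of the estimator without any envelope assumption. The model is a good approximation when the coefficients and covariance differences have small joint rank compared with $\sqrt q$. Dropping the common immaterial covariance does not give a general substitute. The worst-case error is then logarithmic for two groups with commuting covariances and does not decay for three.

The results have three limitations. The constants depend on $\kappa$ and have not been optimized. The theorems concern approximation and limiting bias, and they do not assert that an approximate envelope reduces variance. Finally, for the relaxed model with noncommuting covariances we have only the worst-case order. A characterization for individual regressions remains open in that case.

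\begin{thebibliography}{99}
\bibitem[Araki and Yamagami(1981)]{AY} Araki, H. and Yamagami, S. (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81:89--96.
\bibitem[Batson et~al.(2012)]{BSS} Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721.
\bibitem[Cook et~al.(2013)]{CHS} Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Stat. Soc. B}, 75:851--877.
\bibitem[Cook et~al.(2010)]{CLC} Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica}, 20:927--960.
\bibitem[David and Voiculescu(1990)]{DV} David, G. and Voiculescu, D. (1990). $s$-numbers of singular integrals for the invariance of absolutely continuous spectra in fractional dimensions. \emph{J. Funct. Anal.}, 94:14--26.
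\bibitem[de Carli Silva et~al.(2016)]{SHS} de Carli Silva, M. K., Harvey, N. J. A., and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12(1), Article 9.
\bibitem[Eck and Cook(2017)]{EC} Eck, D. J. and Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. \emph{Biometrika}, 104:743--749.
\bibitem[Flury(1984)]{F} Flury, B. N. (1984). Common principal components in $k$ groups. \emph{J. Amer. Statist. Assoc.}, 79:892--898.
\bibitem[Osumi et~al.(2026)]{OOK} Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.
\bibitem[Park et~al.(2017)]{PSZ} Park, Y., Su, Z., and Zhu, H. (2017). Groupwise envelope models for imaging genetic analysis. \emph{Biometrics}, 73:1243--1253.
\bibitem[Voiculescu(1979)]{V} Voiculescu, D. (1979). Some results on norm-ideal perturbations of Hilbert space operators. \emph{J. Operator Theory}, 2:3--37.
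\bibitem[von Neumann(1935)]{vN} von Neumann, J. (1935). \emph{Charakterisierung des Spektrums eines Integraloperators}. Hermann, Paris.
\bibitem[Wang et~al.(2019)]{WZL} Wang, W., Zhang, X., and Li, L. (2019). Common reducing subspace model and network alternation analysis. \emph{Biometrics}, 75:1109--1120.
\bibitem[Xia(2000)]{X} Xia, J. (2000). Diagonalization and unitary equivalence modulo Schatten $p$-classes. \emph{J. Funct. Anal.}, 175:279--307.
\bibitem[Yoon et~al.(2026)]{YKJA} Yoon, C., Kim, M., Jung, S., and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.
\bibitem[Zhang and Mai(2018)]{ZM} Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. \emph{Electron. J. Stat.}, 12:2193--2216.
\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

\section{Derivation of the discrepancy functions and the effective dimension}\label{app:disc}

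\paragraph{The discrepancy functions.}
Conditions (a) and (b) say that $\Phi_0^\top X$ is independent of $(\Phi^\top X,Y)$. The closest law with this property is the product of the two true marginals, and the divergence is their mutual information. By the chain rule, this is the information between $\Phi_0^\top X$ and $\Phi^\top X$, plus that between $\Phi_0^\top X$ and $Y$ given $\Phi^\top X$. These equal $F_\ell/2$ and $G_\ell/2$.

Condition (c) adds the divergence of each marginal law of $\Phi_0^\top X$ from a normal law with a common covariance. The best common covariance is $\Phi_0^\top\bar\Sigma\Phi_0$, and the weighted sum of these divergences is then $H/2$. This proves \eqref{eq:D}. The Schur complement formula and the identity $|\Phi_0^\top\bar\Sigma\Phi_0|=|\bar\Sigma|\,|\Phi^\top\bar\Sigma^{-1}\Phi|$ give \eqref{eq:objective}.

\paragraph{Proof of Lemma~\ref{lem:quad}.}
We have $F_\ell=-\sum_j\log(1-\rho_j^2)$, where the $\rho_j$ are the singular values of
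\[
(\Phi_0^\top\Sigma_\ell\Phi_0)^{-1/2}\,\Phi_0^\top\Sigma_\ell\Phi\,(\Phi^\top\Sigma_\ell\Phi)^{-1/2}.
\]
The diagonal blocks of $\Sigma_\ell$ and their Schur complements have eigenvalues in $[1,\kappa]$. Hence $1-\rho_j^2\ge1/\kappa$, and
\[
F_\ell\asymp\sum_j\rho_j^2\asymp\|Q\Sigma_\ell P\|_F^2=\tfrac12\|[\Sigma_\ell,P]\|_F^2 .
\]

Next, $Q\preceq\Sigma_{\ell\mid\cE}\preceq\kappa Q$. The eigenvalues $\lambda$ of $b_\ell^\top\Sigma_{\ell\mid\cE}\,b_\ell$ therefore lie in $[0,\kappa^2]$, where $\lambda/(1+\kappa^2)\le\log(1+\lambda)\le\lambda$. This gives \eqref{eq:R} and $G_\ell\asymp\|Qb_\ell\|_F^2$, and proves the claim for $\cD^\circ$.

Let $\lambda_{\ell j}\in[1/\kappa,\kappa]$ be the eigenvalues of $(\Phi_0^\top\bar\Sigma\Phi_0)^{-1}\Phi_0^\top\Sigma_\ell\Phi_0$. Since $\sum_{\ell,j}f_\ell(\lambda_{\ell j}-1)=0$,
\[
H=\sum_{\ell,j}f_\ell(\lambda_{\ell j}-1-\log\lambda_{\ell j})
\asymp\sum_{\ell,j}f_\ell(\lambda_{\ell j}-1)^2\asymp\sum_\ell f_\ell\|QD_\ell Q\|_F^2 .
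\]
Finally, $\sum_\ell f_\ell D_\ell=0$ implies
\[
\sum_\ell f_\ell\bigl(\|Q\Sigma_\ell P\|_F^2+\|QD_\ell Q\|_F^2\bigr)
=\|Q\bar\Sigma P\|_F^2+\sum_\ell f_\ell\|QD_\ell\|_F^2 .
\]
This proves the claim for $\cD$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:ridge}.}
In the joint eigenbasis, $\Gamma(K)=\sum_{i,j}\|x_i-x_j\|^2K_{ij}^2$. The objective in \eqref{eq:ridge} is therefore
\[
\sum_i\Bigl\{\Bigl\|z_i-\sum_jK_{ij}z_j\Bigr\|^2+\sum_j(t+\|x_i-x_j\|^2)K_{ij}^2\Bigr\}.
\]
Each row of $K$ solves a separate ridge regression. Using $\min_y(\|z-Zy\|^2+\|y\|^2)=z^\top(I+ZZ^\top)^{-1}z$, we find that the minimum is
\begin{equation}\label{eq:V}
\sum_iz_i^\top(I+V_i)^{-1}z_i=t\,d(t),\qquad V_i=\sum_j\frac{z_jz_j^\top}{t+\|x_i-x_j\|^2}.
\end{equation}
The matrix inverted in \eqref{eq:d} is continuous and increasing in $t$, and is at least $tI$. This gives continuity, monotonicity and the limit at infinity.

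For an index set $U$, write $Z_U=\sum_{j\in U}z_jz_j^\top$. Let $U=\{j:x_j=x_i\}$. The $i$th matrix in \eqref{eq:d} lies between $Z_U+tI$ and $Z_U+t\Lambda I$ for some finite $\Lambda$ independent of $t$. Hence the sum of the terms with indices in $U$ tends to $\rank Z_U$ as $t\downarrow0$. The smallest reducing subspace containing the columns of $B$ is the direct sum of the spans of their projections on the joint eigenspaces. Its dimension is the sum of these ranks. \hfill$\square$

\section{Proof of Proposition~\ref{prop:round}}

We use the main theorem of \citet{SHS}, which extends \citet{BSS}, in the following form. There is an absolute constant $C_2$ such that, for any positive semidefinite $h\times h$ matrices $M_1,\dots,M_p$, there are weights $\omega_i\ge0$, at most $C_2h$ of them nonzero, with
\[
\sum_iM_i\preceq\sum_i\omega_iM_i\preceq2\sum_iM_i .
\]
Let $C_1=\lceil2C_2\rceil$. We work in the joint eigenbasis, so that every $A_a$ is diagonal.

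\paragraph{Choice of the weights.}
Let $U$ be a $p\times m$ orthonormal basis of the range of $K$, with rows $U_i^\top$. Put $\gamma_i=\sum_j\|x_i-x_j\|^2K_{ij}^2$, so that $\sum_i\gamma_i=\Gamma(K)$. If $m\ge1$, apply the quoted theorem to $M_i=\diag(U_iU_i^\top,\gamma_i)$. At most $C_2(m+1)\le C_1m$ weights are nonzero. If $m=0$, take $\omega=0$.

Choose a set $S$ of exactly $q$ indices containing the support of $\omega$, and regard $\R^S$ as a coordinate subspace of $\R^p$. Let $T$ be diagonal, with $T_{ii}=(1+\omega_i)^{1/2}$ on $S$ and zero elsewhere. Then
\begin{gather}
\|v\|^2\le\|Tv\|^2\le3\|v\|^2\quad\text{for $v$ in the range of $K$},\label{eq:T1}\\
\sum_a\|[A_a,K]T\|_F^2=\sum_iT_{ii}^2\gamma_i\le3\Gamma(K).\label{eq:T2}
\end{gather}

\paragraph{A subspace of a larger space.}
On $\R^p\oplus\R^S$, define
\[
\widetilde A_a(v,y)=(A_av,A_ay),\qquad N(v,y)=(I-K)v-KTy .
\]
By \eqref{eq:T1},
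\[
NN^\top=(I-K)^2+KT^2K\succeq(I-K)^2+K^2\succeq\tfrac12I .
\]
Thus $N$ is onto, and $\cF=\ker N$ has dimension $q$. If $P_\cF$ and $Q_\cF$ are the projections on $\cF$ and its complement, then
\begin{equation}\label{eq:dist}
\|Q_\cF\,\xi\|^2\le2\|N\xi\|^2\qquad\text{for every }\xi .
\end{equation}
Since $T$ commutes with $A_a$,
\[
(N\widetilde A_a-A_aN)(v,y)=[A_a,K]v+[A_a,K]Ty .
\]
Using $NP_\cF=0$, \eqref{eq:dist} and \eqref{eq:T2}, we obtain
\begin{equation}\label{eq:F}
\sum_a\|Q_\cF\widetilde A_aP_\cF\|_F^2\le2\sum_a\|N\widetilde A_a-A_aN\|_F^2\le8\Gamma(K).
\end{equation}

\paragraph{Return to the original space.}
Define $W(v,y)=v+T_4y$. Then $W\widetilde A_a=A_aW$ and $\|W\|^2\le17$. We show that $W$ is bounded below on $\cF$.

Let $(v,y)\in\cF$, and put $w=v+Ty$. The equation $N(v,y)=0$ gives $v=Kw$ and $Ty=(I-K)w$. Hence $v$ is in the range of $K$, and
\[
v^\top Ty=w^\top K(I-K)w\ge0 .
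\]
Let $y'$ be the restriction of $y$ to the indices with $T_{ii}>4$, so that $\|y'\|\le\|T_4y\|/4$. By \eqref{eq:T1},
\[
v^\top T_4y=v^\top Ty-v^\top(T-T_4)y'\ge-\|Tv\|\,\|y'\|\ge-\tfrac12\|v\|\,\|T_4y\| .
\]
The entries of $T_4$ on $S$ are at least one. Therefore
\[
\|W(v,y)\|^2\ge\|v\|^2+\|T_4y\|^2-\|v\|\,\|T_4y\|\ge\tfrac12(\|v\|^2+\|y\|^2).
\]
It follows that $\cE=W\cF$, which is the subspace \eqref{eq:E}, has dimension $q$. The inverse $W^-:\cE\to\cF$ satisfies $\|W^-\|^2\le2$.

Since $QWP_\cF=0$,
\[
QA_aP=QW\widetilde A_aW^-P=QW(Q_\cF\widetilde A_aP_\cF)W^-P .
\]
By \eqref{eq:F}, $\Gamma(P)=2\sum_a\|QA_aP\|_F^2\le2\cdot17\cdot8\cdot2\,\Gamma(K)=544\,\Gamma(K)$. Similarly, $Qv=QWQ_\cF(v,0)$ for every $v\in\R^p$, and \eqref{eq:dist} gives $\|Qv\|^2\le34\|(I-K)v\|^2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}

We prove the bounds for arbitrary commuting symmetric $A_a$ and arbitrary $B$. Write
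\[
e_q=\min_{\dim\cE=q}\{\Gamma(P)+\|QB\|_F^2\}.
\]
Taking $K=P$ in \eqref{eq:ridge} gives
\begin{equation}\label{eq:elower}
e_q+tq\ge t\,d(t).
\end{equation}

For the upper bound, let $K_0$ attain the minimum in \eqref{eq:ridge}, and put $E=I-K_0$. We first replace $K_0$ by a symmetric contraction of small rank. Let $g$ be the even function with $g(\lambda)=\max(1-2\lambda,0)$ for $\lambda\ge0$, and set
\[
K=g\{(E^\top E)^{1/2}\}.
\]
Then $0\preceq K\preceq I$ and $(I-K)^2\preceq4E^\top E$. Hence
\[
\|(I-K)B\|_F^2\le4\|(I-K_0)B\|_F^2 .
\]
The range of $K$ is spanned by the right singular vectors $v$ of $E$ with singular value below $1/2$. Each satisfies $\|K_0v\|>1/2$, so
\[
\rank K\le4\|K_0\|_F^2\le4d(t).
\]

To bound $\Gamma(K)$, we use the standard dilation argument for inequalities of the type in \citet{AY}. For symmetric $A$ and $M$, we have $\|[A,g(M)]\|_F\le2\|[A,M]\|_F$. Indeed, in an eigenbasis of $M$ the entries of these commutators are $A_{ij}\{g(\lambda_j)-g(\lambda_i)\}$ and $A_{ij}(\lambda_j-\lambda_i)$, and $g$ has Lipschitz constant $2$. Apply this to
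\[
A=\begin{pmatrix}A_a&0\\0&A_a\end{pmatrix},\qquad M=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.
\]
Because $g$ is even, $g(M)$ is block diagonal with lower block $K$. Also, $\|[A,M]\|_F^2=2\|[A_a,K_0]\|_F^2$. Summing over $a$ gives $\Gamma(K)\le8\Gamma(K_0)$.

The integer $C_1\rank K$ is at most $\lfloor C_0d(t)\rfloor$. Proposition~\ref{prop:round} therefore gives, for $\lfloor C_0d(t)\rfloor\le q\le p$,
\begin{equation}\label{eq:eupper}
e_q\le4352\,\Gamma(K_0)+136\,\|(I-K_0)B\|_F^2\le4352\,t\,d(t).
\end{equation}
By Lemma~\ref{lem:quad}, $\delta_q\asymp e_q$ under \eqref{eq:AB}, and $\delta_q^\circ\asymp e_q$ under \eqref{eq:ABo}. Thus \eqref{eq:elower} and \eqref{eq:eupper} imply \eqref{eq:lower} and \eqref{eq:upper}. The lower bound in \eqref{eq:main} follows from \eqref{eq:elower}. For the upper bound, take $q=\min\{p,\lfloor C_0d(t)\rfloor\}$ and note that $e_p=0$. \hfill$\square$

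\section{Proofs of Corollaries~\ref{cor:risk} and~\ref{cor:rank}}

\paragraph{Corollary~\ref{cor:risk}.}
The sample moments converge almost surely. The discrepancy and the fitted coefficients are jointly continuous in the moments and the subspace. The Grassmann manifold is compact, so both converge uniformly in the subspace. Every limit point of the estimated subspace is therefore a population minimizer $\cE$, and along the corresponding subsequence the loss tends to $R(\cE)$. The bound follows from \eqref{eq:R}. \hfill$\square$

\paragraph{Corollary~\ref{cor:rank}.}
The lower bound follows from Lemma~\ref{lem:quad} and $\|QB\|_F^2\ge\sum_{j>q}\sigma_j^2$.

Let $B_k$ be the singular value decomposition of $B$ truncated at rank $k$. Since $\|QB\|_F^2\le\|QB_k\|_F^2+\sum_{j>k}\sigma_j^2$, it suffices to show that $e_q\le Ck^2/q$ when $\rank B\le k$ and $\|B\|\le C$. A subspace spanned by joint eigenvectors has $\Gamma(P)=0$, so
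\begin{equation}\label{eq:trivial}
e_q\le\|B\|_F^2\le Ck .
\end{equation}
This settles the case $k=0$ and the case of bounded $q/k$.

For $t\le1$, divide $[1,\kappa]$ into at most $C/\sqrt t$ intervals of length at most $\sqrt t$. If $U$ is the set of indices whose $x_i$ lie in one interval, then $V_i\succeq Z_U/(2t)$ for $i\in U$. Hence
\[
\sum_{i\in U}z_i^\top(I+V_i)^{-1}z_i\le\tr\bigl[Z_U\{I+Z_U/(2t)\}^{-1}\bigr]\le2tk .
\]
By \eqref{eq:V}, $d(t)\le C_3k/\sqrt t$, where $C_3$ depends only on $\kappa$. If $q\ge C_0C_3k$, choose $\sqrt t=C_0C_3k/q$ in \eqref{eq:eupper}. This gives $e_q\le Ck^2/q$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rates}}

Put $w=q/k\ge2$, and use the matrices \eqref{eq:ABo}.

\subsection{Upper bounds}

By Lemma~\ref{lem:quad} and Corollary~\ref{cor:risk}, it suffices to bound $e_q$. The case $L=1$ follows from Corollary~\ref{cor:rank}. The bound \eqref{eq:trivial} covers $L\ge3$, and also $L=2$ when $w$ is bounded.

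Let $L=2$, so that $x_i\in[0,\kappa]^2$. Fix $J\ge1$ and put $t=4^{-J}$. For $1\le\nu\le J$, partition this square into $4^\nu$ dyadic squares. Let $U_\nu(i)$ be the set of indices $j$ for which $x_j$ lies in the same square as $x_i$.

If $\nu_0$ is the largest level at which $j\in U_{\nu_0}(i)$, then $t+\|x_i-x_j\|^2\le(1+2\kappa^2)4^{-\nu_0}$. Moreover, $\sum_{\nu\le\nu_0}4^\nu\le\frac43\,4^{\nu_0}$. Consequently,
\[
I+V_i\succeq\sum_{\nu=1}^J\bigl(J^{-1}I+c\,4^\nu Z_{U_\nu(i)}\bigr).
\]
Convexity of the matrix inverse gives $(\sum_{\nu=1}^J M_\nu)^{-1}\preceq J^{-2}\sum_{\nu=1}^J M_\nu^{-1}$ for positive definite $M_\nu$. By \eqref{eq:V},
\[
t\,d^\circ(t)\le\frac1{J^2}\sum_{\nu=1}^J\sum_{U}\tr\bigl\{Z_U(J^{-1}I+c\,4^\nu Z_U)^{-1}\bigr\}
\le\frac1{J^2}\sum_{\nu=1}^J4^\nu\frac{k}{c\,4^\nu}=\frac{k}{cJ},
\]
where $U$ ranges over the index sets at level $\nu$. In particular, $d^\circ(t)\le Ck4^J$.

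Take $J=\lfloor\frac12\log_4w\rfloor$. For $w$ larger than a constant, we have $J\ge c\log w$ and $C_0d^\circ(t)\le Ck\sqrt w\le q$. Then \eqref{eq:eupper} gives $e_q\le Ck/\log w$. This proves (i).

\subsection{Lower bounds}

\paragraph{A signal on a grid.}
Let $h\in\{1,2,3\}$ and $M=\lfloor\{p/(6k)\}^{1/h}\rfloor$. For $p\ge6k$, we have $p/48\le kM^h\le p/6$. Index $kM^h$ coordinates by pairs $(g,j)$, where $g\in\{1/M,\dots,1\}^h$ and $1\le j\le k$. For $1\le a\le h$, let $\Lambda_a$ be diagonal with entry $g_a$ at $(g,j)$.

Put $\theta=\epsilon\,\varphi_h(w)$, with $0<\epsilon\le1/2$ to be chosen; note that $\theta\le1$. Let $b_0$ be the matrix with $k$ columns whose row $(g,j)$ is $(\theta/M^h)^{1/2}$ times the $j$th unit vector. Then $b_0^\top b_0=\theta I_k$.

We claim the following. Given $C_4$, if $\epsilon$ and $q/p$ are small enough in terms of $C_4$, then every matrix $K$ with
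\begin{equation}\label{eq:hyp}
\|K\|_F^2\le q,\qquad\sum_{a=1}^h\|[\Lambda_a,K]\|_F^2\le C_4k\theta
\end{equation}
satisfies
\begin{equation}\label{eq:half}
\tr(b_0^\top Kb_0)\le k\theta/2 .
\end{equation}

To prove the claim, set $t=\theta/w$, so that $tq=k\theta$. The Cauchy--Schwarz inequality with weights $t+\|g-g'\|^2$ gives
\[
\{\tr(b_0^\top Kb_0)\}^2\le(C_4+1)k\theta\cdot\frac{k\theta^2}{M^{2h}}\sum_{g,g'}\frac1{t+\|g-g'\|^2}.
\]
At most $Ci^{h-1}$ grid points are at maximum-norm distance $i/M$ from a given point. Hence
\[
\frac1{M^{2h}}\sum_{g,g'}\frac1{t+\|g-g'\|^2}
\le\frac1{M^ht}+\frac C{M^h}\sum_{i=1}^M\frac{i^{h-1}}{t+i^2/M^2}
\le\frac1{M^ht}+Cv_h(t),
\]
where $v_1(t)=t^{-1/2}$, $v_2(t)=\log(2/t)$ and $v_3(t)=1$. Therefore
\[
\Bigl\{\frac{\tr(b_0^\top Kb_0)}{k\theta}\Bigr\}^2\le(C_4+1)\Bigl\{\frac{48q}p+C\theta\,v_h(\theta/w)\Bigr\}.
\]
The quantity $\theta v_h(\theta/w)$ equals $\sqrt\epsilon$ for $h=1$, is at most $C\epsilon\log(1/\epsilon)$ for $h=2$, and equals $\epsilon$ for $h=3$. This proves the claim.

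In both constructions below, $\Omega_\ell=I_k$ and $b_\ell=b$, where $b$ is $b_0$ extended by zero rows. At most $p/2$ coordinates are used. On the remaining coordinates, each $\Sigma_\ell$ is the identity, with no correlation to the used ones. For $q\le p/2$, a $q$-dimensional subspace of the remaining coordinates has $\Gamma=0$. By Lemma~\ref{lem:quad}, every $q$-dimensional minimizer of $\cD^\circ$ therefore satisfies
\begin{equation}\label{eq:opt}
\Gamma(P)\le Ck\theta .
\end{equation}
Let $P_{11}$ be the block of $P$ on the coordinates of $b_0$. Then $\|P_{11}\|_F^2\le q$. If $P_{11}$ also satisfies the second condition in \eqref{eq:hyp}, with $C_4$ depending only on $\kappa$, then \eqref{eq:R} and \eqref{eq:half} give
\[
R(\cE)\ge\|Qb\|_F^2=k\theta-\tr(b_0^\top P_{11}b_0)\ge k\theta/2 .
\]
The stated lower bounds then follow from \eqref{eq:R} and Corollary~\ref{cor:risk}. It remains to choose the covariance matrices.

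\paragraph{Commuting covariances.}
Take $h=\min(L,3)$. On the grid coordinates, let $\Sigma_\ell=I+(\kappa-1)\Lambda_a$, where $a\equiv\ell\pmod h$. These matrices commute and satisfy \eqref{eq:A}. Each value of $a$ receives total weight at least $1/5$. Thus
\[
\sum_a\|[\Lambda_a,P_{11}]\|_F^2\le5(\kappa-1)^{-2}\,\Gamma(P),
\]
and \eqref{eq:opt} implies \eqref{eq:hyp}. This proves (ii).

\paragraph{Two general covariances.}
Take $h=3$ and three copies of the grid coordinates, with $b_0$ in the first copy. On these coordinates, put $\Sigma_\ell=\frac{\kappa+1}2I+\frac{\kappa-1}6N_\ell$, where
\[
N_1=\begin{pmatrix}0&0&0\\0&I&0\\0&0&2I\end{pmatrix},\qquad
N_2=\begin{pmatrix}\Lambda_1&I&I\\I&\Lambda_2&0\\I&0&\Lambda_3\end{pmatrix}.
\]
Since $\|N_\ell\|\le3$, condition \eqref{eq:A} holds.

Let $P'$ be the compression of $P$ to the three copies, and let $P''=\diag(P_{11},P_{22},P_{33})$. We have $\|[N_\ell,P']\|_F^2\le C\Gamma(P)$. The form of $N_1$ gives $\|P'-P''\|_F\le\|[N_1,P']\|_F$, and hence $\|[N_2,P'']\|_F^2\le C\Gamma(P)$. The $(a,a)$ block of $[N_2,P'']$ is $[\Lambda_a,P_{aa}]$, and for $a=2,3$ its $(1,a)$ block is $P_{aa}-P_{11}$. Therefore
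\[
\|[\Lambda_a,P_{11}]\|_F\le\|[\Lambda_a,P_{aa}]\|_F+2\|P_{aa}-P_{11}\|_F\le C\,\Gamma(P)^{1/2}.
\]
Again \eqref{eq:opt} implies \eqref{eq:hyp}, which proves (iii).

When $h=3$, neither $\theta=\epsilon$ nor the grid depends on $q$. The same regression therefore works for all $2k\le q\le p/C$. \hfill$\square$

\end{document}
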